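# Conditions under which f-quasimonotone operators in Banach spaces are monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for generalized mixed variational inequalities often assume that the operator is $f$-quasimonotone, where $f$ is the proper convex lower semicontinuous function in the inequality. We ask for which $f$ this assumption is really weaker than monotonicity, excluding the trivial case of a one-point domain. In every Banach space, the domain of $f$ has empty interior in its closure if and only if the closed convex regularization of every locally bounded $f$-quasimonotone operator has a monotone selection. For such $f$, which include the total variation and the Dirichlet integral on $L^2$, every continuous $f$-quasimonotone mapping is monotone. In a Hilbert space, a nonmonotone $f$-quasimonotone mapping of class $C^1$ exists if and only if $f$ is Lipschitz on a nonempty relatively open subset of its domain. This criterion holds for all $f$ exactly in the Banach spaces isomorphic to Hilbert spaces.

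**Keywords:** Generalized mixed variational inequality, $f$-quasimonotonicity, monotone selection, characterization of Hilbert spaces.

**2020 MSC:** 47H05, 49J40, 47H04, 46C15.

## 1. Introduction

Let $B$ be a real Banach space with dual $B^*$, let $K\subset B$ be closed and convex, and let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We write $D=\{x\in K:f(x)<+\infty\}$ and always assume that $D$ has more than one point. For an operator $F$ with values in $2^{B^*}$, the generalized mixed variational inequality (GMVI) asks for $x\in D$ and $x^*\in F(x)$ such that

$$\langle x^*,y-x\rangle+f(y)-f(x)\ge 0\quad\text{for all }y\in K.\tag{1.1}$$

The inequality is automatic for $y\notin D$, so we consider operators on $D$ only.

For $f=0$, Aussel and Hadjisavvas [2] proved existence theorems for quasimonotone operators. Wang and Chen [15] solved GMVI (1.1) in reflexive spaces for $f$-quasimonotone operators, under weak continuity and coercivity assumptions, and they allow $f$ to take the value $+\infty$. Related notions were used by Zhong and Huang [16] and by Tang and Huang [14]. Their examples show that, for some $f$, these notions are weaker than monotonicity.

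There are also results in the opposite direction. If $f$ is a linear functional $w$, then $f$-quasimonotonicity of $F$ means quasimonotonicity of $F+w$. An operator is monotone if all these translates are quasimonotone; see [1] and [12, Proposition 2]. Isac and Motreanu [8] studied this question for differentiable maps in Hilbert spaces, and Hadjisavvas [5] showed that the translates along one suitable straight line suffice. Variants are given in [4, 7], and an analogue for functions in [10]. These criteria test the operator against infinitely many functions, whereas GMVI (1.1) supplies only one.

This leads to the following question. *For which single functions $f$ does $f$-quasimonotonicity already force monotonicity?*

The main role is played by a condition that involves only the domain of $f$:

**(H)** $D$ has empty interior in $\overline D$, that is, $f=+\infty$ on a dense subset of $\overline D$.

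It holds whenever $D$ is a nonclosed linear subspace. Examples are the $\ell^1$ norm on $\ell^2$, and the total variation and the Dirichlet integral on $L^2(\Omega)$ for a bounded domain $\Omega$. We obtain the following answers.

- Condition (H) holds if and only if the regularization of every locally bounded $f$-quasimonotone operator has a monotone selection (Theorem 3.4). Under (H), if $F$ is $f$-quasimonotone and upper semicontinuous with convex $w^*$-compact values, then GMVI (1.1) has the same solutions as a monotone problem (Corollary 3.5).
- For continuous mappings we give a necessary condition and, in reflexive spaces, a sufficient one (Theorem 3.7). They yield an exact criterion when $B$ is reflexive and $D$ has interior points in its affine hull (Corollary 3.8).
- For $C^1$ mappings in Hilbert spaces we give an exact criterion for all $f$ (Theorem 3.10). Its validity characterizes Hilbert spaces up to isomorphism (Theorem 3.11).

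Section 2 collects definitions and auxiliary facts. Section 3 contains the results and their proofs.

## 2. Preliminaries

We put $D_r(x)=\{y\in D:\|y-x\|<r\}$. Continuity on $D$ always refers to the relative norm topology. An *operator* is a set-valued map $F:D\to 2^{B^*}$ with nonempty values, and a *mapping* is a single-valued operator.

**Definition 2.1.** An operator $F$ is called

(i) *monotone* if $\langle y^*-x^*,y-x\rangle\ge0$;

(ii) *$f$-pseudomonotone* if $\langle x^*,y-x\rangle+f(y)-f(x)\ge0$ implies $\langle y^*,y-x\rangle+f(y)-f(x)\ge0$;

(iii) *$f$-quasimonotone* if $\langle x^*,y-x\rangle+f(y)-f(x)>0$ implies $\langle y^*,y-x\rangle+f(y)-f(x)\ge0$,

in each case for all $x,y\in D$, $x^*\in F(x)$ and $y^*\in F(y)$.

**Remark 2.2.** The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) hold for each pair of points separately. For a mapping $F$ we write

$$\Phi(x,y)=\langle F(x),y-x\rangle+f(y)-f(x).$$

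Then (ii) says that $\Phi(x,y)\ge0$ implies $\Phi(y,x)\le0$, and (iii) says that $\Phi(x,y)$ and $\Phi(y,x)$ are never both positive.

**Definition 2.3.** (i) Upper semicontinuity of an operator refers to the $w^*$-topology of $B^*$. A mapping is *demicontinuous* if it is norm-to-$w^*$ continuous, and *hemicontinuous* if it is so on every segment.

(ii) A mapping is *of class $C^1$* if it extends to a continuously Fréchet differentiable map on an open subset of $B$ containing $D$.

(iii) The *regularization* of an operator $F$, in the sense of Krasovskii (see [6]), is

$$\widehat F(x)=\bigcap_{r>0}\overline{\operatorname{conv}}^{\,w^*}F(D_r(x)).$$

**Lemma 2.4.** *If $F$ is bounded near $x$, then $\widehat F(x)$ is nonempty, convex and $w^*$-compact. If $F$ is upper semicontinuous at $x$ and $F(x)$ is convex and $w^*$-compact, then $F$ is bounded near $x$ and $\widehat F(x)=F(x)$.*

*Proof.* The first assertion follows from the Banach–Alaoglu theorem. For the second, let $x_n\to x$ and $x_n^*\in F(x_n)$. By upper semicontinuity, $(\langle x_n^*,v\rangle)$ is bounded for each $v\in B$, so $(x_n^*)$ is bounded by the uniform boundedness principle. Moreover, each $w^*$-open half-space containing $F(x)$ contains some $F(D_r(x))$. The separation theorem gives $\widehat F(x)=F(x)$. ∎

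For $x\in D$ let

$$\bar f(x)=\inf_{r>0}\ \sup f(D_r(x))\in[f(x),+\infty].$$

The function $\bar f$ is upper semicontinuous on $D$, and $f|_D$ is continuous at $x$ exactly when $\bar f(x)=f(x)$.

**Lemma 2.5.** (i) *$f$ is continuous on every closed segment of $D$.*

(ii) *If $f(x)<s<\bar f(x)$, there are $x_n\in D$ with $x_n\to x$ and $f(x_n)=s$.*

(iii) *Condition (H) holds if and only if $\bar f=+\infty$ on $D$.*

*Proof.* (i) A finite convex function on a compact interval is upper semicontinuous.

(ii) Take $z_n\to x$ in $D$ with $f(z_n)>s$, and apply the intermediate value theorem on $[x,z_n]$.

(iii) Suppose $f\le c$ on $D\cap U$, where $U$ is open and meets $D$. Lower semicontinuity gives $f\le c$ on $\overline D\cap U$, so (H) fails. Conversely, suppose $\emptyset\ne\overline D\cap U\subset D$ with $U$ open. The Baire space $\overline D\cap U$ is covered by the closed sets $\{f\le n\}$. One of them contains a nonempty relatively open subset, on which $\bar f\le n$. ∎

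We also use three known results.

**Lemma 2.6.** (i) ([13]) *Let $A_1$ be a nonempty convex set and $A_2$ a nonempty compact convex subset of a Hausdorff topological vector space. If $g:A_1\times A_2\to\mathbb R$ is concave in the first variable, and convex and lower semicontinuous in the second, then $\min_{A_2}\sup_{A_1}g=\sup_{A_1}\min_{A_2}g$.*

(ii) (Troyanski; see [3, Chapter VII]) *Every reflexive space has an equivalent norm whose square is continuously Fréchet differentiable.*

(iii) ([11]) *A Banach space is isomorphic to a Hilbert space if and only if it has type 2 and cotype 2.*

Failure of type 2 or cotype 2 is witnessed by countably many vectors. Hence a space that is not isomorphic to a Hilbert space has a separable closed subspace with the same property.

## 3. Main results

The proofs in [1, 5] vary a linear perturbation until it fits between the two values of a nonmonotone pair. In the next lemma the perturbation is fixed, and the discontinuity of $f$ provides the free parameter.

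Suppose that $F$ is bounded near $x$ and $f(x)<s<\bar f(x)$. Let $\Lambda(x,s)$ be the set of $w^*$-cluster points of sequences $x_n^*\in F(x_n)$ with $x_n\to x$ and $f(x_n)=s$. By Lemma 2.5(ii), $\emptyset\ne\Lambda(x,s)\subset\widehat F(x)$.

**Lemma 3.1.** *Let $F$ be $f$-quasimonotone and bounded near $x$ and $y$. Let $f(x)<s<\bar f(x)$ and $f(y)<t<\bar f(y)$. Then no $x^*\in\Lambda(x,s)$ and $y^*\in\Lambda(y,t)$ satisfy*

$$\langle y^*,y-x\rangle<s-t<\langle x^*,y-x\rangle.\tag{3.1}$$

*Proof.* Take sequences $(x_n,x_n^*)$ and $(y_n,y_n^*)$ defining $x^*$ and $y^*$. After passing to subsequences, $\langle x_n^*,y-x\rangle\to\langle x^*,y-x\rangle$ and $\langle y_n^*,y-x\rangle\to\langle y^*,y-x\rangle$. By boundedness, the limits do not change when $y-x$ is replaced by $y_n-x_n$ on the left. Thus (3.1) would give, for large $n$,

$$\langle x_n^*,y_n-x_n\rangle+f(y_n)-f(x_n)>0>\langle y_n^*,y_n-x_n\rangle+f(y_n)-f(x_n),$$

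contrary to $f$-quasimonotonicity. ∎

The sets $\Lambda(x,s)$ may depend on the height $s$. The following counting argument allows us to average over it.

**Lemma 3.2.** *Let $N$ and $C$ be positive integers, let $I$ consist of $N^2$ consecutive integers, and let $a_i,b_i\in[-C,C]$ for $i\in I$. Suppose that no $i,j\in I$ satisfy $b_j<(i-j)/N<a_i$. Then*

$$\frac1{N^2}\sum_{i\in I}(a_i-b_i)\le\frac{1+4C^2}{N}.$$

*Proof.* Write $[P]$ for $1$ if $P$ is true and $0$ otherwise. Put

$$\alpha_{ij}=[i-j<Na_i]-[i-j\le0]\qquad(i\in I,\ j\in\mathbb Z),$$

$$\beta_{ij}=[i-j\le Nb_j]-[i-j\le0]\qquad(i\in\mathbb Z,\ j\in I).$$

By hypothesis, $\alpha_{ij}\le\beta_{ij}$ on $I\times I$. Also

$$\sum_{j\in\mathbb Z}\alpha_{ij}=\lceil Na_i\rceil-1\ge Na_i-1,\qquad\sum_{i\in\mathbb Z}\beta_{ij}=\lfloor Nb_j\rfloor\le Nb_j.$$

Both arrays are bounded by $1$ in absolute value and vanish for $|i-j|>CN$. At most $CN(CN+1)\le2C^2N^2$ pairs satisfy $i\in I$, $j\notin I$ and $|i-j|\le CN$, and the same holds with $i$ and $j$ interchanged. Therefore

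$$N\sum_Ia_i-N^2-2C^2N^2\le\sum_{I\times I}\alpha_{ij}\le\sum_{I\times I}\beta_{ij}\le N\sum_Ib_j+2C^2N^2.$$

Divide by $N^3$. ∎

For the converse statements we need a supply of $f$-pseudomonotone mappings.

**Lemma 3.3.** *Let $g:B\to\mathbb R$ be convex and Gâteaux differentiable, let $\theta:\mathbb R\to[0,\infty)$ be nonincreasing, and let $\zeta\in B^*$. Put $h=f+g$. Then*

$$F(x)=g'(x)+\theta(h(x))\,\zeta$$

*is $f$-pseudomonotone.*

*Proof.* Write $\theta_x=\theta(h(x))$. By convexity of $g$,

$$\Phi(x,y)\le\Psi(x,y):=\theta_x\langle\zeta,y-x\rangle+h(y)-h(x).$$

It suffices to exclude $\Psi(x,y)\ge0$ together with $\Psi(y,x)>0$. Adding these inequalities gives $(\theta_x-\theta_y)\langle\zeta,y-x\rangle>0$. If $\theta_x>\theta_y$, then $h(x)<h(y)$ and $\langle\zeta,y-x\rangle>0$, so $\Psi(y,x)<0$. If $\theta_x<\theta_y$, then $h(y)<h(x)$ and $\langle\zeta,y-x\rangle<0$, so $\Psi(x,y)<0$. Both cases are contradictory. ∎

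**Theorem 3.4.** *In any Banach space $B$, the following are equivalent.*

(a) *Condition (H) holds.*

(b) *Whenever an $f$-quasimonotone operator $F$ is single-valued and upper semicontinuous at two points $x$ and $y$, we have $\langle F(y)-F(x),y-x\rangle\ge0$.*

(c) *For every locally bounded $f$-quasimonotone operator $F$, there is a monotone mapping $M:D\to B^*$ with $M(x)\in\widehat F(x)$ for all $x\in D$.*

*The equivalence remains true with "$f$-pseudomonotone" in place of "$f$-quasimonotone".*

*Proof.* (a) $\Rightarrow$ (b). By Lemmas 2.4 and 2.5, $\Lambda(x,s)=\{F(x)\}$ for all $s>f(x)$ and $\Lambda(y,t)=\{F(y)\}$ for all $t>f(y)$. The difference $s-t$ takes every real value, so Lemma 3.1 gives the assertion.

(a) $\Rightarrow$ (c). For each $x\in D$ and $s>f(x)$ choose $m(x,s)\in\Lambda(x,s)$. For positive integers $N>f(x)$ put

$$M_N(x)=\frac1{N^2}\sum_{i=N^2}^{2N^2-1}m(x,i/N)\in\widehat F(x).$$

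Fix a free ultrafilter on $\mathbb N$, and let $M(x)$ be the $w^*$-limit of $M_N(x)$ along it. The limit exists and lies in $\widehat F(x)$ by compactness.

Let $x,y\in D$. Choose a positive integer $C$ that bounds $|\langle z^*,y-x\rangle|$ for $z^*\in\widehat F(x)\cup\widehat F(y)$. For $N>\max\{f(x),f(y)\}$, Lemma 3.1 shows that

$$a_i=\langle m(x,i/N),y-x\rangle,\qquad b_i=\langle m(y,i/N),y-x\rangle$$

satisfy the hypothesis of Lemma 3.2. Hence

$$\langle M_N(y)-M_N(x),y-x\rangle\ge-\frac{1+4C^2}{N}.$$

In the limit, $M$ is monotone.

Now suppose that (H) fails. By Lemma 2.5, $\bar f(x_0)<\infty$ for some $x_0\in D$. Take $x_1\in D\setminus\{x_0\}$, and choose $\eta\in B^*$ and numbers $c_0,c_1$ with

$$\bar f(x_0)+\langle\eta,x_0\rangle<c_0<c_1<f(x_1)+\langle\eta,x_1\rangle.$$

Let $\theta$ be continuous and nonincreasing, equal to $1$ on $(-\infty,c_0]$ and to $0$ on $[c_1,\infty)$. Choose $\zeta$ with $\langle\zeta,x_1-x_0\rangle>0$. By Lemma 3.3, the bounded mapping

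$$F(x)=\eta+\theta\big(f(x)+\langle\eta,x\rangle\big)\zeta\tag{3.2}$$

is $f$-pseudomonotone. It equals $\eta+\zeta$ near $x_0$. By lower semicontinuity of $f$, it equals $\eta$ near $x_1$. Since $\langle F(x_1)-F(x_0),x_1-x_0\rangle<0$, both (b) and (c) fail, even for $f$-pseudomonotone mappings. ∎

**Corollary 3.5.** *Assume (H), and let $F$ be $f$-quasimonotone.*

(i) *If $F$ is a demicontinuous mapping, then $F$ is monotone.*

(ii) *If $F$ is upper semicontinuous with convex $w^*$-compact values, then $F$ has a monotone selection. For any such selection $M$, the solution set of GMVI (1.1) is the closed convex set*

$$S=\{x\in D:\ \langle M(y),y-x\rangle+f(y)-f(x)\ge0\ \text{ for all }y\in D\}.$$

*Proof.* Assertion (i) and the existence of $M$ follow from Theorem 3.4 and Lemma 2.4. The set $S$ is an intersection of sublevel sets of convex lower semicontinuous functions, so it is closed and convex.

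Let $x\in S$ and $y\in D$. We use Minty's argument. Testing with $x_t=x+t(y-x)$, $0<t<1$, and using the convexity of $f$, we get $\langle M(x_t),y-x\rangle+f(y)-f(x)\ge0$. Upper semicontinuity gives

$$\max_{x^*\in F(x)}\langle x^*,y-x\rangle+f(y)-f(x)\ge0.$$

By Lemma 2.6(i), one $x^*\in F(x)$ serves for all $y\in D$. So $x$ is a solution.

Conversely, let $(x,x^*)$ satisfy (1.1), and let $y\in D$ and $\varepsilon>0$. Put $z=(x+y)/2$ and choose $z_n\to z$ with $f(z_n)=f(z)+\varepsilon$. By (1.1) at $z$, we have $\langle x^*,z_n-x\rangle+f(z_n)-f(x)>0$ for large $n$. Hence

$$\langle M(z_n),z_n-x\rangle+f(z)+\varepsilon-f(x)\ge0.$$

Monotonicity gives $\langle M(z_n),y-z_n\rangle\le\langle M(y),y-z_n\rangle$. The sequence $(M(z_n))$ is bounded, and both $z_n-x$ and $y-z_n$ tend to $(y-x)/2$. Therefore

$$\tfrac12\langle M(y),y-x\rangle+f(z)-f(x)+\varepsilon\ge0.$$

Since $f(z)-f(x)\le\frac12(f(y)-f(x))$ and $\varepsilon$ is arbitrary, $x\in S$. ∎

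**Remark 3.6.** (i) Compared with [1, 5, 4], Corollary 3.5(i) needs one test function instead of infinitely many. The price is demicontinuity, which cannot be weakened to hemicontinuity for any $f$. Indeed, construct (3.2) with $f(x_0)$ in place of $\bar f(x_0)$. The resulting mapping is bounded, $f$-pseudomonotone and nonmonotone, and it is hemicontinuous by Lemma 2.5(i).

(ii) Under (H), the existence theorems of [15] therefore concern a monotone problem when $F$ is as in Corollary 3.5(ii). They still cover nonmonotone mappings, because their continuity hypothesis includes the hemicontinuous ones [15, Remark 2.3].

(iii) Without (H), the solution set need not be convex. For $f=0$, $K=[-1,1]$ and the quasimonotone mapping $F(x)=x^2$, it is $\{-1,0\}$.

For continuous mappings, much less than (H) suffices to force monotonicity.

**Theorem 3.7.** (i) *Let $F$ be a demicontinuous $f$-quasimonotone mapping, and let $p,q\in D$. If $f|_D$ is continuous at only countably many points of $[p,q]$, then $\langle F(q)-F(p),q-p\rangle\ge0$.*

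(ii) *If $B$ is reflexive and $f$ is continuous on a nonempty relatively open subset of $D$, then there is a norm-continuous $f$-pseudomonotone mapping that is not monotone.*

*Proof.* (i) Assume $p\ne q$. For $t\in[0,1]$ put

$$x_t=p+t(q-p),\qquad u(t)=\langle F(x_t),q-p\rangle,\qquad\omega(t)=\bar f(x_t)-f(x_t).$$

Then $u$ is continuous, $\omega$ is upper semicontinuous, and $\omega$ has only countably many zeros.

We claim that for each $\varepsilon>0$ there is $\delta>0$ such that

$$0<t-s<\delta,\quad\omega(s)\ge\varepsilon,\quad\omega(t)\ge\varepsilon\quad\Longrightarrow\quad u(s)\le u(t).\tag{3.3}$$

Choose $\delta$ so that $|f(x_s)-f(x_t)|+\delta\max|u|<\varepsilon$ whenever $|t-s|<\delta$. Suppose $s,t$ violate (3.3), and take $c$ with $(t-s)u(t)<c<(t-s)u(s)$. Since $|f(x_s)-f(x_t)-c|<\varepsilon$, there are

$$\sigma\in(f(x_s),f(x_s)+\varepsilon),\qquad\tau\in(f(x_t),f(x_t)+\varepsilon)$$

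with $\sigma-\tau=c$. As $\Lambda(x_s,\sigma)=\{F(x_s)\}$ and $\Lambda(x_t,\tau)=\{F(x_t)\}$, this contradicts Lemma 3.1.

Let $P$ be the set of points of $[0,1]$ with no neighborhood on which $u$ is nondecreasing. It is closed. By continuity, $u$ is nondecreasing on the closure of every interval disjoint from $P$. In particular, $P$ has no isolated points.

Suppose $P\ne\emptyset$. Countable sets are meager in $P$, so by Baire's theorem one of the closed sets $P\cap\{\omega\ge1/k\}$ has interior in $P$. Thus there is a relatively open interval $J$ meeting $P$ such that $\omega\ge1/k$ on $P\cap J$. We may take $J$ shorter than the $\delta$ belonging to $\varepsilon=1/k$.

Let $s<t$ in $J$. If $[s,t]$ misses $P$, then $u(s)\le u(t)$. Otherwise, let $s'$ and $t'$ be the first and last points of $P\cap[s,t]$. By (3.3), $u(s)\le u(s')\le u(t')\le u(t)$. Thus $u$ is nondecreasing on $J$, which contradicts $P\cap J\ne\emptyset$. Hence $P=\emptyset$ and $u(0)\le u(1)$.

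(ii) Renorm $B$ by Lemma 2.6(ii). Let $f$ be continuous on $D_r(x_0)$. After decreasing $r$, there is $x_1\in D\setminus D_r(x_0)$. Since $f$ has a continuous affine minorant, we can choose $\lambda>0$ so that, with $g(x)=\lambda\|x-x_0\|^2$,

$$h=f+g>f(x_0)+1\quad\text{on }D\setminus D_{r/2}(x_0).$$

Let $\theta(t)=\max\{f(x_0)+1-t,0\}$. Then $\theta\circ h$ is continuous on $D$, equals $1$ at $x_0$, and vanishes at $x_1$. The mapping of Lemma 3.3 is continuous and $f$-pseudomonotone, and

$$\langle F(x_1)-F(x_0),x_1-x_0\rangle=\langle g'(x_1)-g'(x_0)-\zeta,x_1-x_0\rangle.$$

This is negative for a suitable $\zeta$. ∎

**Corollary 3.8.** *Let $B$ be reflexive, and suppose that $D$ has nonempty interior in its affine hull $A$. Then every continuous $f$-quasimonotone mapping is monotone if and only if $A$ is not closed.*

*Proof.* If $A$ is closed, it is complete, so $f$ is continuous on the interior of $D$ in $A$. Theorem 3.7(ii) gives a nonmonotone example.

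Conversely, suppose a nonmonotone example exists. By Corollary 3.5, (H) fails, so $\emptyset\ne\overline D\cap U\subset D$ for some open $U$. The interior of $D$ in $A$ is dense in $D$, so we may shrink $U$ until $\emptyset\ne A\cap U\subset D$. Then $\overline A\cap U\subset\overline D\cap U\subset A$. An affine subspace with an interior point in its closure is closed. ∎

We turn to smooth mappings. As in the first-order tests for quasimonotonicity in [9], we examine the directions in which $F'$ is negative.

**Lemma 3.9.** *Let $F$ be an $f$-quasimonotone mapping of class $C^1$. Let $z\in D$ and $w\in B$ satisfy $\langle F'(z)w,w\rangle<0$. After replacing $w$ by $-w$ if necessary, there are $r>0$ and $0<\delta<\|w\|$ such that, with $\Gamma=\{tu:t>0,\ \|u-w\|<\delta\}$,*

$$\Phi(x,y)>0\ge\Phi(y,x)\quad\text{whenever }x,y\in D_r(z)\text{ and }y-x\in\Gamma.$$

*Proof.* Choose $r$ and $\delta$ so that $\langle F'(z')u,u\rangle<0$ for $z'\in D_r(z)$ and $\|u-w\|<\delta$. The set $P$ of pairs $(x,y)\in D_r(z)^2$ with $y-x\in\Gamma$ is convex. On $P$ we have

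$$\Phi(x,y)+\Phi(y,x)=-\int_0^1\langle F'(x+t(y-x))(y-x),y-x\rangle\,dt>0.$$

By $f$-quasimonotonicity, exactly one of the two summands is positive. So $\Phi(x,y)-\Phi(y,x)$ does not vanish on $P$. By Lemma 2.5(i), this difference is continuous on every segment of $P$, and hence has constant sign. If the sign is negative, replace $w$ by $-w$, which interchanges $x$ and $y$. ∎

**Theorem 3.10.** *Consider the following statements.*

(a) *There is a nonmonotone $f$-quasimonotone mapping of class $C^1$.*

(b) *$f$ is Lipschitz on a nonempty relatively open subset of $D$.*

*In every Banach space, (a) implies (b). If $B$ is isomorphic to a Hilbert space, then (b) implies (a), and the mapping can be chosen $f$-pseudomonotone, Lipschitz and of class $C^\infty$ on $B$.*

*Proof.* Assume (a), and let $\langle F(q)-F(p),q-p\rangle<0$. By the mean value theorem, there is $z$ in the open segment $(p,q)$ with $\langle F'(z)w,w\rangle<0$ for $w=\pm(q-p)$. Fix the sign and take $r,\delta,\Gamma$ as in Lemma 3.9. Decrease $r$ so that $\|F\|\le C$ and $f\ge-C$ on $D_r(z)$ for some $C>0$. Then

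$$f(x)\le f(y)+C\|y-x\|\qquad(x,y\in D_r(z),\ y-x\in\Gamma).\tag{3.4}$$

Choose $\sigma>0$ with $b=z+\sigma w\in D_r(z)$, and put $\rho=\sigma\delta/4<r$. For distinct $x,x'\in D_\rho(z)$ let

$$t=\frac{2\|x-x'\|}{\sigma\delta}\in(0,1),\qquad y=x'+t(b-x')\in D_r(z).$$

We have

$$\Big\|\frac{y-x}{t}-\sigma w\Big\|\le\|z-x'\|+\frac{\|x'-x\|}{t}<\sigma\delta.$$

So $y-x\in\Gamma$ and $\|y-x\|\le2t\sigma\|w\|$. By (3.4) and convexity,

$$f(x)-f(x')\le t\big(f(b)+C+2C\sigma\|w\|\big).$$

Since $t$ is a constant multiple of $\|x-x'\|$, the function $f$ is Lipschitz on $D_\rho(z)$.

For the converse, we may assume that $B=B^*$ is a Hilbert space, that $0\in D$, and that $f$ is $L$-Lipschitz on $D_r(0)$. Choose a unit vector $e$ with $te\in D$ for small $t>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[r^2/64,\infty)$. Put

$$\beta(x)=2\langle e,x\rangle\chi(\|x\|^2).$$

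Then $\beta$ vanishes for $\|x\|\ge r/8$, satisfies $|\beta|\le r/4$, and has a Lipschitz constant $\ell>0$. Fix $m>\ell(2r+L)$ and define

$$F(x)=x+(m-\beta(x))e.$$

For small $t>0$ we have $F(te)-F(0)=-te$, so $F$ is not monotone.

By Remark 2.2, we need to check $f$-pseudomonotonicity only for pairs $x,y\in D$ with $\langle F(y)-F(x),y-x\rangle<0$. Such a pair satisfies

$$\|y-x\|^2<(\beta(y)-\beta(x))\langle e,y-x\rangle.$$

Hence one of the points has norm less than $r/8$, and $\|y-x\|<r/2$. So both lie in $D_r(0)$. Moreover, $\|y-x\|<\ell|\langle e,y-x\rangle|$. Label the points so that $\langle e,y-x\rangle>0$. Since $\|F-me\|\le2r$ on $D_r(0)$,

$$\min\{\Phi(x,y),-\Phi(y,x)\}\ge(m/\ell-2r-L)\|y-x\|>0.$$

Thus the required implication holds in both orders. ∎

The Hilbert structure in the converse cannot be dispensed with.

**Theorem 3.11.** *Suppose that $B$ is not isomorphic to a Hilbert space. Then there are a closed subspace $E\ne\{0\}$ and a Lipschitz convex function $f:E\to\mathbb R$ such that every $f$-quasimonotone mapping of class $C^1$ on $D=K=E$ is monotone. If $B$ is separable, one can take $E=B$.*

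*Consequently, statements (a) and (b) of Theorem 3.10 are equivalent for all $K$ and $f$ if and only if $B$ is isomorphic to a Hilbert space.*

*Proof.* By Lemma 2.6(iii), there is a separable closed subspace $E$ that is not isomorphic to a Hilbert space. Let $(z_n)$ be dense in $E$, and put

$$f(x)=\sum_{n\ge1}2^{-n}\big(\|x-z_n\|-\|z_n\|\big),\qquad x\in E.$$

This function is convex and $1$-Lipschitz.

Suppose that $F$ is of class $C^1$, $f$-quasimonotone and not monotone. By the mean value theorem and the continuity of $F'$, there are $z=z_n$ and $v\in E$ such that the quadratic form $Q(w)=\langle F'(z)w,w\rangle$ on $E$ satisfies $Q(v)<0$.

Put $\varepsilon=2^{-n}$. The function $f-\varepsilon\|\cdot-z\|$ is convex and continuous on $E$, so it has a subgradient $\xi\in E^*$ at $z$. With $\lambda=F(z)|_E+\xi$ we obtain

$$\Phi(z,z+w)\ge\lambda(w)+\varepsilon\|w\|\qquad(w\in E).$$

If $|\lambda(w)|<\varepsilon\|w\|$, then $\Phi(z,z+tw)>0$ for all $t\ne0$. If $Q(w)<0$, then Lemma 3.9, applied with $y=z$, gives $\Phi(z,z+tw)\le0$ for some $t\ne0$. Therefore

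$$|\lambda(w)|<\varepsilon\|w\|\quad\Longrightarrow\quad Q(w)\ge0.\tag{3.5}$$

Let $b$ be the symmetric bilinear form of $Q$, and let

$$E_0=\{w\in E:\lambda(w)=0,\ b(v,w)=0\}.$$

Choose $c>0$ with $c|\lambda(v)|<\varepsilon(1-c\|v\|)$. For $w\in E_0\setminus\{0\}$, the vector $u=w+c\|w\|v$ satisfies

$$|\lambda(u)|=c\|w\|\,|\lambda(v)|<\varepsilon(1-c\|v\|)\|w\|\le\varepsilon\|u\|.$$

By (3.5),

$$0\le Q(u)=Q(w)+c^2\|w\|^2Q(v).$$

Thus $Q(w)\ge c^2|Q(v)|\,\|w\|^2$ on $E_0$, and $\sqrt Q$ is an equivalent Hilbert norm there. The closed subspace $E_0$ has codimension at most two in $E$. Hence $E$ is isomorphic to a Hilbert space, a contradiction. The last assertion follows from Theorem 3.10. ∎

We end by showing that the countability condition in Theorem 3.7(i) is sharp, and that the continuous and smooth cases have different answers.

**Example 3.12.** Let $Z\subset[0,1]$ be closed and contain $0$ and $1$. Let $g$ equal $t^2$ on $Z$ and be affine on the closure of each component of $[0,1]\setminus Z$. Then $g$ is convex and $2$-Lipschitz, and $g(t)>t^2$ off $Z$. In $B=\mathbb R\times\ell^2$ define

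$$D=K=[0,1]\times\{x:\|x\|_1\le1\},\qquad f(t,x)=\max\{t^2,\ g(t)-1+\|x\|_1\}.$$

The function $f$ is convex and lower semicontinuous, and $t^2\le f(t,x)\le g(t)$. Vectors with $\|x\|_1=1$ are $\ell^2$-dense in the $\ell^1$ ball: truncate $x$ and spread the missing mass over many new coordinates. Hence $\bar f(t,x)=g(t)$. So $f|_D$ is continuous at $(t,x)$ exactly when $t\in Z$ or $\|x\|_1=1$.

*Every continuous $f$-quasimonotone mapping is monotone if and only if $Z$ is countable.*

If $Z$ is countable, Theorem 3.7(i) applies to all pairs $(s,x),(t,y)$ with $s\ne t$ and $\|x\|_1,\|y\|_1<1$. These pairs are dense in $D\times D$, so monotonicity follows by continuity.

If $Z$ is uncountable, take a nonatomic Borel probability measure $\mu$ on $Z$, and put

$$F(t,x)=\big(3+\mu([t,1]),\,0\big).$$

This mapping is continuous and not monotone. If $s<t$ and $F(s,x)\ne F(t,y)$, there is $z\in Z\cap[s,t]$. The bounds on $f$ give $|f(t,y)-z^2|\le2(t-z)$ and $|f(s,x)-z^2|\le2(z-s)$. Hence $|f(t,y)-f(s,x)|\le2(t-s)$, and

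$$\Phi\big((s,x),(t,y)\big)>0>\Phi\big((t,y),(s,x)\big).$$

Thus $F$ is $f$-pseudomonotone.

**Remark 3.13.** If $Z$ is the Cantor set, then $f$ is continuous on no nonempty relatively open subset of $D$. By Theorem 3.10, every $f$-quasimonotone mapping of class $C^1$ is monotone, although a continuous nonmonotone one exists. In particular, the hypothesis on $f$ in Theorem 3.7(ii) is not necessary. For merely continuous mappings and arbitrary $f$, outside the setting of Corollary 3.8, we have not obtained an exact criterion.
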